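# An Inexact Proximal Method for Quasiconvex Minimization without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact interior proximal method of Papa Quiroz, Mallma Ramirez and Oliveira when the quasiconvex objective is only lower semicontinuous. For the same proximal distances, we prove that every bounded sequence of iterates converges if the error norms, divided by the proximal parameters $\lambda_k$, are summable. Neither their descent test nor their second error condition is needed for this. If the objective is finite and continuous on the feasible set and $\sum 1/\lambda_k=\infty$, the limit is a global minimizer or a zero of the limiting subdifferential. For a discontinuous objective, limiting subgradients and $\liminf\lambda_k<\infty$, the limit is a global minimizer or a Clarke critical point under two provisos: the objective values converge to the finite value at the limit, and the infimum over the interior equals the optimal value. Stationarity can fail if either proviso is dropped. This settles a question left open by those authors. Within the class of distances considered, the conditions on parameters and errors are sharp. When the descent test is kept and a minimizer exists, we also find a sharp growth condition on the distance that makes the iterates bounded.

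**Keywords:** Nonlinear programming, proximal point methods, proximal distances, quasiconvex minimization, limiting subdifferential, Clarke subdifferential.

## 1 Introduction

The proximal point algorithm tolerates summable errors on convex problems, see Rockafellar (1976). Interior versions, in which a generalized distance takes care of the constraints, were developed by Eckstein (1998) and Auslender and Teboulle (2006), among others. For quasiconvex objectives, which arise from convex preferences in economics, the inexact theory is less complete.

We consider the problem

$$\min\{f(x):x\in\bar C\},\tag{1.1}$$

where $C\subset\mathbb R^n$ is nonempty, open and convex, and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and quasiconvex. The closest earlier results are the following.

Papa Quiroz and Oliveira (2012) analyzed an exact method with proximal distances on the nonnegative orthant. Langenberg and Tichatschke (2012) obtained convergence to a stationary point for Bregman distances and locally Lipschitz $f$.

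Papa Quiroz, Mallma Ramirez and Oliveira (2015), cited below as PMO, considered a proximal distance $d$ and iterates $x^k\in C$ with

$$g^k\in\partial^\circ f(x^k),\qquad e^k=g^k+\lambda_k\nabla_1d(x^k,x^{k-1}),\tag{1.2}$$

where $\partial^\circ$ is the Clarke subdifferential. They imposed three conditions on the errors:

$$\|x^{k-1}-x^k-e^k\|\le\max\{\|e^k\|,\|x^k-x^{k-1}\|\}\quad\text{for all }k,\tag{1.3}$$

$$\sum_{k\ge1}\frac{\|e^k\|}{\lambda_k}<\infty,\tag{1.4}$$

$$\sum_{k\ge1}\frac{|\langle e^k,x^k\rangle|}{\lambda_k}<\infty.\tag{1.5}$$

Their Theorems 4.3 and 4.4 also assume that $f$ is locally Lipschitz and bounded below, that $\{\lambda_k\}$ is bounded, and that $U_+:=\{x\in\bar C:f(x)\le\inf_jf(x^j)\}$ is nonempty. The conclusion is that $x^k\to\bar x$ and that some $\bar g\in\partial^\circ f(\bar x)$ satisfies $\langle\bar g,x-\bar x\rangle\ge0$ on $\bar C$.

Papa Quiroz et al. (2018) treated quasimonotone variational inequalities under an extra condition on the solution set. In a multiobjective setting, Papa Quiroz, Apolinário, Villacorta and Oliveira (2015) allowed lower semicontinuous objectives in an exact Euclidean method. They proved criticality for continuous objectives, and their inexact quasiconvex method requires differentiability and descent. Chen, Fan and So (2026) proved convergence of nonconvex Bregman methods with separable kernels, using sufficient decrease and a scaled Kurdyka–Łojasiewicz inequality.

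Three questions about (1.2) remain.

- The test (1.3) serves to make $f(x^k)$ nonincreasing, but it can reject arbitrarily small errors because of their direction. Condition (1.5) involves the size of the iterates, and PMO remove it only for distances of at least linear growth. What follows from (1.4) alone?

- The stationarity proof of PMO needs a locally bounded subdifferential, and their Section 5 leaves the non-Lipschitz case open. Is the limit stationary when $f$ is only lower semicontinuous?

- PMO ask when bounded parameters lead to an optimal point. Which parameters are really needed, and when is the limit optimal?

For the distances used by PMO, and under (1.4), we obtain the following answers.

1. Every bounded sequence satisfying (1.2) converges (Theorem 4.2). If (1.3) holds and $U_+\neq\emptyset$, boundedness follows from an Osgood growth condition on the distance. No weaker growth bound suffices, so (1.5) cannot simply be deleted from the theorem of PMO (Propositions 4.2 and 4.6).

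2. Let $\bar x$ be the limit. Suppose that $f(x^k)\to f(\bar x)<\infty$ and $\inf_Cf=\inf_{\bar C}f$, that the $g^k$ are Fréchet or limiting subgradients, and that $\liminf\lambda_k<\infty$. Then $\bar x$ solves (1.1) or $0\in\partial^\circ f(\bar x)$ (Theorem 4.3). The two conditions on the values of $f$ cannot be omitted, and the conclusion can fail for any prescribed sequence $\lambda_k\to\infty$.

3. If $f$ is finite and continuous on $\bar C$, the sharp parameter condition is $\sum1/\lambda_k=\infty$. Under it, the limit of a bounded sequence solves (1.1) or is a zero of the limiting subdifferential. If the induced distance also blows up at the boundary, every boundary limit is optimal (Corollaries 4.1 and 4.2).

The proofs replace monotonicity of $f(x^k)$ by two facts. The level sets visited by the method are totally ordered by inclusion, and the points at which a certain series converges absolutely form an affine set. Fejér inequalities that hold from a point-dependent index onwards were studied for Hilbert norms by Behling et al. (2024) and by Arakcheev and Bauschke (2025), who also pass to the affine hull of the target set. The use of a ball inside a strict level set is classical, see Kiwiel and Murty (1996) and Kiwiel (2001). Our treatment of discontinuous objectives covers the case where no such ball exists.

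Section 2 contains the facts we need on subdifferentials and level sets, and Section 3 those on proximal distances. Section 4 gives the convergence theory and the counterexamples. Section 5 lists what remains open.

## 2 Basic Results

We write $B(x,r)$ for the closed Euclidean ball, $bd(C)$ for the boundary of $C$, and $u_1,\dots,u_n$ for the canonical basis. The level sets of $f$ are denoted by $[f\le\alpha]$ and $[f<\alpha]$. The function $f$ is quasiconvex when all these sets are convex. In this section $f$ is proper and lower semicontinuous.

**Lemma 2.1** *If nonnegative numbers satisfy $a_k\le(1+\gamma_k)a_{k-1}+\beta_k$, with $\sum\gamma_k<\infty$ and $\sum\beta_k<\infty$, then $\{a_k\}$ converges.*

**Proof.** See Polyak (1987), p. 44, Lemma 2. ∎

### 2.1 Fréchet, Limiting and Clarke Subdifferentials

Let $E$ be the epigraph of $f$ and $w\in E$. The cone $\hat N_E(w)$ consists of the vectors $\xi$ such that $\langle\xi,w'-w\rangle\le o(\|w'-w\|)$ for $w'\in E$. The cone $N_E(w)$ consists of the limits of vectors $\xi^l\in\hat N_E(w^l)$ with $w^l\to w$ in $E$.

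**Definition 2.1** *Let $x\in\operatorname{dom}f$. The Fréchet, limiting and Clarke subdifferentials $\hat\partial f(x)\subset\partial f(x)\subset\partial^\circ f(x)$ are the sets of vectors $g$ such that $(g,-1)$ belongs, respectively, to*

$$\hat N_E(x,f(x)),\qquad N_E(x,f(x)),\qquad\overline{\operatorname{conv}}\,N_E(x,f(x)).$$

**Proposition 2.1** *Let $x\in\operatorname{dom}f$.*

a. *$g\in\hat\partial f(x)$ if and only if $f(y)\ge f(x)+\langle g,y-x\rangle+o(\|y-x\|)$.*

b. *$g\in\partial f(x)$ if and only if $g$ is a limit of vectors $g^l\in\hat\partial f(y^l)$ with $y^l\to x$ and $f(y^l)\to f(x)$. The same holds with $\partial f(y^l)$ in place of $\hat\partial f(y^l)$.*

c. *If $f$ is Lipschitz near $x$, then $\partial^\circ f(x)$ is the usual generalized gradient. If, in addition, $x$ minimizes $f$ on a closed convex set $X$, some $g\in\partial^\circ f(x)$ satisfies $\langle g,y-x\rangle\ge0$ for all $y\in X$.*

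**Proof.** See Rockafellar and Wets (1998), Proposition 8.7 and Theorem 8.9, and Clarke (1990), Section 2.4. ∎

### 2.2 Level Sets of Quasiconvex Functions

Let $f$ also be quasiconvex. For $x\in\operatorname{dom}f$ put

$$L(x):=\begin{cases}[f\le f(x)]&\text{if $x$ is a local minimizer of $f$},\\[2pt] \overline{[f<f(x)]}&\text{otherwise.}\end{cases}$$

This is a variant of the adjusted level sets of Aussel and Hadjisavvas (2005).

**Lemma 2.2** *The set $L(x)$ is closed and convex, contains $x$, and satisfies $[f<f(x)]\subset L(x)\subset[f\le f(x)]$. Of any two sets $L(x)$ and $L(y)$, one contains the other.*

**Proof.** A point $x$ that is not a local minimizer lies in the closure of $[f<f(x)]$. The rest of the first sentence follows from quasiconvexity and lower semicontinuity. If $f(x)<f(y)$, then $L(x)\subset[f<f(y)]\subset L(y)$. If $f(x)=f(y)$, both sets are among the two nested sets in the definition. ∎

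The next lemma refines the familiar sign property of subgradients of quasiconvex functions, see Aussel (1998).

**Lemma 2.3** *If $z\in L(x)$ and $g\in\partial^\circ f(x)$, then $\partial f(x)\neq\emptyset$ and*

$$\langle g,x-z\rangle\ \ge\ \inf_{p\in\partial f(x)}\langle p,x-z\rangle\ \ge\ 0.\tag{2.6}$$

**Proof.** Let $(p,-\tau)\in\hat N_E(y,t)$. Then $\tau\ge0$. If $f(z)\le t$, the segment from $(y,t)$ to $(z,t)$ lies in $E$, so $\langle p,y-z\rangle\ge0$.

Now let $(y^l,t_l)\to(x,f(x))$ in $E$. If $f(z)<f(x)$, then $f(z)\le t_l$ for large $l$. If $x$ is a local minimizer, the same holds whenever $f(z)\le f(x)$, because eventually $t_l\ge f(y^l)\ge f(x)$. Taking limits, and then the closure in $z$, we find that every $(p,-\tau)\in N_E(x,f(x))$ satisfies $\tau\ge0$ and $\langle p,x-z\rangle\ge0$ for all $z\in L(x)$. This gives the second inequality.

Let $\mu$ be a real number not exceeding the infimum in (2.6), where $\inf\emptyset=+\infty$. Every $(p,-\tau)\in N_E(x,f(x))$ satisfies $\langle p,x-z\rangle\ge\mu\tau$. For $\tau=0$ this was just shown, and for $\tau>0$ it follows from $p/\tau\in\partial f(x)$. This linear inequality persists on the closed convex hull, so $\langle g,x-z\rangle\ge\mu$. Hence the infimum is finite and the first inequality holds. ∎

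## 3 Proximal Distance

We use the framework of Auslender and Teboulle (2006), in the form adopted by PMO.

**Definition 3.1** *A function $d:\mathbb R^n\times C\to[0,+\infty]$ is a proximal distance if, for every $y\in C$:*

i. *$d(\cdot,y)$ is proper, lower semicontinuous and convex, and it is strictly convex and continuously differentiable on $C$;*

ii. *its domain is contained in $\bar C$, and its convex subdifferential is nonempty exactly on $C$;*

iii. *$d(x,y)\to+\infty$ as $\|x\|\to\infty$;*

iv. *$d(y,y)=0$.*

It follows that $\nabla_1d(a,a)=0$ and that $\langle\nabla_1d(b,a),b-a\rangle>0$ for distinct $a,b\in C$.

**Definition 3.2** *A proximal distance $d$ and an induced distance $H:\bar C\times C\to[0,\infty)$ form an admissible pair if they satisfy* (H1)–(H4) *and at least one of* (H5) *and* (H5′).

- **(H1)** $H(a,a)=0$ for $a\in C$.
- **(H2)** $\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)$ for $a,b\in C$ and $c\in\bar C$.
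- **(H3)** $H(c,\cdot)$ has bounded level sets for every $c\in\bar C$.
- **(H4)** If $y\in\bar C$, $\{y^k\}\subset C$ is bounded and $H(y,y^k)\to0$, then $y^k\to y$.
- **(H5)** If $\{y^k\}\subset C$ and $y^k\to y$, then $H(y,y^k)\to0$.
- **(H5′)** $H$ is continuous on $C\times C$. Moreover, if $\{y^k\}\subset C$ and $y^k\to y\in bd(C)$, then $H(c,y^k)\to\infty$ for every $c\in\bar C\setminus\{y\}$.

The pairs satisfying (H1)–(H5) form the class $\mathcal F_+(\bar C)$ of Theorem 4.3 of PMO. Those satisfying (H5′) instead of (H5) are the pairs of their Theorem 4.4.

**Remark 3.1** Write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Suppose that $h$ is strictly convex and continuously differentiable on $\mathbb R^n$ and that $D_h$ satisfies (H3). Then $(D_h,D_h)\in\mathcal F_+(\mathbb R^n)$. Indeed, the convex function $D_h(\cdot,y)$ has a unique minimizer and is therefore coercive. The three-point identity gives (H2), and continuity and strict convexity give (H4) and (H5).

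**Lemma 3.1** *Let $(d,H)$ be admissible.*

a. *For each $c\in\bar C$, the function $H(c,\cdot)$ is continuous on $C$.*

b. *If $a,c\in C$ are distinct and $b=a+t(c-a)$ with $0<t\le1/2$, then $H(c,a)>0$ and $H(c,a)\ge H(a,b)$.*

**Proof.** a. Two applications of (H2) give

$$\langle c-a,\nabla_1d(a,b)\rangle\le H(c,b)-H(c,a)\le-\langle c-b,\nabla_1d(b,a)\rangle.$$

Fix $a\in C$ and let $b\to a$. The right side tends to zero. Choosing $c=a\pm ru_i\in C$ shows that $\nabla_1d(a,b)\to0$. Hence the left side also tends to zero, for every $c$.

b. Put $\kappa=\langle b-a,\nabla_1d(b,a)\rangle>0$. By (H2), $H(c,a)\ge\frac{1-t}{t}\kappa\ge\kappa$. Using (H2) with $a$ in place of $c$ gives $\kappa\ge H(a,b)$. ∎

**Definition 3.3** *We say that $H$ has Osgood growth if for each $z\in\bar C$ there is a nondecreasing $\rho:[0,\infty)\to(0,\infty)$ such that*

$$\|y-z\|\le\rho(H(z,y))\quad\text{for all }y\in C,\qquad\int_0^\infty\frac{dt}{\rho(t)}=\infty.\tag{3.7}$$

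*If one can always take $\rho(t)=K(1+t)$, with $K$ depending on $z$, we say that $H$ has linear growth.*

Linear growth is the condition of Kaplan and Tichatschke (2004), called (Iix) in PMO. It holds for the entropy kernel, for strongly convex kernels, and for the logarithmic-quadratic distance, whose induced distance is quadratic. Osgood growth is strictly weaker. On $\mathbb R$, the kernel with $h''(s)=1/((2+|s|)\log(2+|s|))$ has $D_h(z,y)\sim|y|/\log|y|$ as $|y|\to\infty$. It satisfies (3.7) with $\rho(t)=K(2+t)\log(2+t)$, but does not have linear growth.

## 4 Proximal Interior Method

We return to problem (1.1). Standard models already fall outside the Lipschitz theory.

**Example 4.1** *(Consumer demand).* Given prices $\pi_i>0$ and exponents $\alpha_i>0$, let $C=\{x\in\mathbb R^n_{++}:\langle\pi,x\rangle<1\}$. Put $f(x)=-\prod_ix_i^{\alpha_i}$ on $\mathbb R^n_+$ and $f=+\infty$ elsewhere. This function is quasiconvex and continuous on $\bar C$, but it is not Lipschitz there if some $\alpha_i<1$. Adding the indicator function of a hyperplane, to impose an equality constraint, gives an objective whose level sets all have empty interior.

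### 4.1 The algorithm

**Initialization:** Choose $x^0\in C$ and positive numbers $\lambda_k$.

**Main Steps:** For $k=1,2,\dots$, find $x^k\in C\cap\operatorname{dom}f$ and $g^k\in\partial^\circ f(x^k)$ such that the error $e^k$ defined by (1.2) is small in the sense of (1.4).

We analyze infinite sequences and allow repeated iterates. Conditions (1.3) and (1.5) are assumed only where stated.

For a non-Lipschitz objective, a subproblem may attain its minimum on the boundary. The next theorem shows that such a point is already better than every point of $C$.

**Theorem 4.1** *Let $f$ be lower semicontinuous, quasiconvex and bounded below on $\bar C$, with $\operatorname{dom}f\cap C\ne\emptyset$. Let $d$ be a proximal distance and $x^{k-1}\in C$. Then $f+\lambda_kd(\cdot,x^{k-1})$ has a global minimizer $p\in\bar C$. If $p\in C$, then $x^k=p$ satisfies (1.2) with $e^k=0$ and $g^k\in\hat\partial f(p)$. If $p\in bd(C)$, then $f(p)<f(z)$ for all $z\in C$.*

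**Proof.** The regularized function is proper, lower semicontinuous and coercive, so $p$ exists. If $p\in C$, Proposition 2.1a gives $-\lambda_k\nabla_1d(p,x^{k-1})\in\hat\partial f(p)$.

Let $p\in bd(C)$ and $z\in C$. The convex function $d(\cdot,x^{k-1})$ is finite but not subdifferentiable at $p$, and $z$ is interior to its domain. Its directional derivative at $p$ along $z-p$ is therefore $-\infty$, see Rockafellar (1970), Theorem 23.3. If $f(z)\le f(p)$, then $f\le f(p)$ on the segment $[p,z]$, which contradicts the minimality of $p$. ∎

### 4.2 Convergence Results

Throughout Subsections 4.2 and 4.3 we make the following assumptions.

**Assumption A.** $f$ is lower semicontinuous and quasiconvex, and $\operatorname{dom}f\cap C\neq\emptyset$.

**Assumption B.** The pair $(d,H)$ is admissible.

**Assumption C.** The sequence $\{x^k\}\subset C$ satisfies (1.2) and (1.4).

For $k\ge1$ put

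$$v^k=\nabla_1d(x^k,x^{k-1}),\qquad\epsilon_k=\frac{\|e^k\|}{\lambda_k},\qquad L_k=L(x^k)\cap\bar C,\qquad\ell_k(c)=\langle v^k,c-x^k\rangle.$$

By Lemma 2.2, the sets $L_k$ are closed, convex and totally ordered by inclusion, and $x^k\in L_k$. They need not decrease with $k$. Since $\lambda_kv^k=e^k-g^k$, condition (H2) and Lemma 2.3 give

$$\ell_k(c)\le H(c,x^{k-1})-H(c,x^k)\qquad\text{for }c\in\bar C,\tag{4.8}$$

$$\ell_k(c)\ge\lambda_k^{-1}\langle e^k,c-x^k\rangle\ge-\epsilon_k\|c-x^k\|\qquad\text{for }c\in L_k.\tag{4.9}$$

Define

$$S:=\bigcup_{j\ge1}\bigcap_{k\ge j}L_k,\qquad\mathcal A:=\Big\{c\in\mathbb R^n:\sum_{k\ge1}|\ell_k(c)|<\infty\Big\}.$$

**Proposition 4.1** *Under Assumptions A, B and C, suppose that $\{x^k\}$ is bounded. Then:*

a. *$\mathcal A$ is an affine set containing $\bar S$.*

b. *$\{H(c,x^k)\}$ has a finite limit for every $c\in\bar S$.*

c. *$\bar S$ contains a cluster point of $\{x^k\}$.*

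**Proof.** a. Each $\ell_k$ is an affine function, so $\mathcal A$ is stable under affine combinations. In particular, $\mathcal A$ is closed. Let $c\in S$. By (4.9), the negative parts of the numbers $\ell_k(c)$ are summable. By (4.8), the partial sums of $\sum\ell_k(c)$ are at most $H(c,x^0)$. Thus $c\in\mathcal A$, and so $\bar S\subset\mathcal A$.

b. For $c\in\bar S\subset\mathcal A\cap\bar C$, inequality (4.8) gives $H(c,x^k)\le H(c,x^{k-1})+|\ell_k(c)|$. Apply Lemma 2.1.

c. Let $X_j$ be the closure of $\{x^k:k\ge j\}$. The sets $X_j\cap L_k$, $k\ge j$, are nonempty, compact and totally ordered. Hence they have a common point $p^j\in X_j\cap S$. Any cluster point of $\{p^j\}$ belongs to $\bar S$ and to $\bigcap_jX_j$, which is the set of cluster points of $\{x^k\}$. ∎

**Theorem 4.2** *Under Assumptions A, B and C, if $\{x^k\}$ is bounded, then it converges.*

**Proof.** Let $\bar x\in\bar S$ be a cluster point. By Proposition 4.1b, $\{H(\bar x,x^k)\}$ has a finite limit. Under (H5) this limit is zero, and (H4) gives $x^k\to\bar x$.

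Now assume (H5′). Since $\{H(\bar x,x^k)\}$ is bounded, no point of $bd(C)$ other than $\bar x$ can be a cluster point. So we are done unless there is a cluster point $y\in C$. We claim that such a point lies in $\bar S$. Then $\{H(y,x^k)\}$ converges, its limit is zero by continuity, and (H4) gives $x^k\to y$.

To prove the claim, take $\delta>0$ with $B(y,2\delta)\subset C$. By continuity and Lemma 3.1b,

$$\mu:=\min\{H(a,b):a\in B(y,\delta),\ \|b-a\|=\delta\}>0.$$

The same lemma shows that $H(c,a)\ge\mu$ whenever $a\in B(y,\delta)$, $c\in C$ and $\|c-a\|\ge2\delta$.

Let $\Delta$ be the diameter of $\{x^k\}$, and fix $j\ge1$ with $\Delta\sum_{i>j}\epsilon_i<\mu$. Take any $k\ge j$ with $x^k\in B(y,\delta)$, and choose $m\in\{j,\dots,k\}$ such that $L_m$ is the smallest of $L_j,\dots,L_k$. Then $x^m$ belongs to all these sets. Adding (4.8) and (4.9) with $c=x^m$ over the indices $m+1,\dots,k$ gives

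$$H(x^m,x^k)\le\Delta\sum_{i>j}\epsilon_i<\mu.$$

Hence $\|x^m-x^k\|<2\delta$. Thus $B(y,3\delta)$ meets $L_j\cap\dots\cap L_k$ for arbitrarily large $k$, and by compactness it meets $S$. Letting $\delta\to0$ proves the claim. ∎

We next give conditions for boundedness. Part a adapts the arguments of PMO and of Kaplan and Tichatschke (2004), and does not use (1.3).

**Proposition 4.2** *Under Assumptions A, B and C, the sequence $\{x^k\}$ is bounded in each of the following cases:*

a. *$U_+\ne\emptyset$, and either (1.5) holds or $H$ has linear growth;*

b. *$U_+\neq\emptyset$, (1.3) holds and $H$ has Osgood growth;*

c. *(1.3) and* (H5) *hold, and $\|x^k\|$ does not tend to $\infty$.*

*Moreover, (1.3) implies $L_k\subset L_{k-1}$ for $k\ge2$.*

**Proof.** Squaring (1.3) gives $\langle e^k,x^{k-1}-x^k\rangle\ge0$, as in Lemma 4.1 of PMO. If $x^k\ne x^{k-1}$, it follows that

$$\langle g^k,x^{k-1}-x^k\rangle\ge\lambda_k\langle v^k,x^k-x^{k-1}\rangle>0.$$

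By Lemma 2.3, $x^{k-1}\notin L_k$. Since $x^{k-1}\in L_{k-1}$ and the two sets are comparable, $L_k\subset L_{k-1}$. This proves the last assertion.

In each case there is a point $z\in\bigcap_kL_k$. In case c take a cluster point, using that the closed sets $L_k$ decrease. In cases a and b, take $z\in\bar C$ with $f(z)<\inf_jf(x^j)$ if such a point exists. Otherwise take $z\in U_+$, which is then a solution of (1.1). For each $k$, either $f(z)<f(x^k)$, or $x^k$ is a solution lying in $C$ and hence a local minimizer of $f$. Either way $z\in L_k$.

Put $H_k=H(z,x^k)$. By (H3) it suffices to bound $\{H_k\}$. From (4.8) and (4.9),

$$H_k\le H_{k-1}+\lambda_k^{-1}\langle e^k,x^k-z\rangle.\tag{4.10}$$

a. Under (1.5), the last term is absolutely summable. Under linear growth, (4.10) gives $(1-K\epsilon_k)(1+H_k)\le1+H_{k-1}$. Thus $1+H_k\le(1+2K\epsilon_k)(1+H_{k-1})$ for large $k$, and Lemma 2.1 applies.

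b. Under (1.3) we may replace $x^k$ by $x^{k-1}$ in the last term of (4.10). Therefore

$$H_k\le H_{k-1}+\epsilon_k\|x^{k-1}-z\|.\tag{4.11}$$

We now use the classical Osgood argument. Let $\Phi(t)=\int_0^tds/\rho(s)$. Since $H_k\le H_{k-1}+\epsilon_k\rho(H_{k-1})$ and $\rho$ is nondecreasing, $\Phi(H_k)\le\Phi(H_{k-1})+\epsilon_k$. As $\Phi(t)\to\infty$, the sequence $\{H_k\}$ is bounded.

c. Let $R$ bound $\|y-z\|$ on $\{y\in C:H(z,y)\le1\}$. By (H5), there is $j$ with $H_j+R\sum_{i>j}\epsilon_i\le1$. Induction in (4.11) gives $H_k\le H_j+R\sum_{j<i\le k}\epsilon_i\le1$ for all $k\ge j$. ∎

**Remark 4.1** If $U_+=\emptyset$, then (1.1) has no solution and $\liminf f(x^k)=\inf_{\bar C}f$. In particular, when $H$ has linear growth and (1.1) has a solution, (1.4) alone implies convergence.

The next result takes the place of local boundedness of the subdifferential.

**Proposition 4.3** *Under Assumptions A, B and C, suppose that $\{x^k\}$ is bounded and $S\cap C\neq\emptyset$. Let $V$ be the linear subspace parallel to $\mathcal A$, and $P_V$ the orthogonal projection onto it. Then:*

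a. *$\sum_k\|P_Vg^k\|/\lambda_k<\infty$.*

b. *$\{g^k/\lambda_k\}$ is bounded.*

c. *If $\{H(c,x^k)\}$ has a finite limit for every $c\in C$, then $g^k/\lambda_k\to0$.*

**Proof.** Since $\|g^k/\lambda_k+v^k\|=\epsilon_k$, it suffices to prove these statements for $v^k$ in place of $g^k/\lambda_k$. Take $z\in S\cap C$ and $r>0$ with $B(z,r)\subset C$. For $w\in V$, the numbers $\langle v^k,w\rangle=\ell_k(z+w)-\ell_k(z)$ are absolutely summable. This gives a.

For $c=z\pm ru_i$, inequality (4.8) reads

$$\pm r\langle v^k,u_i\rangle\le H(c,x^{k-1})-H(c,x^k)-\ell_k(z).\tag{4.12}$$

Summation gives $\pm r\langle\sum_{k\le N}v^k,u_i\rangle\le H(c,x^0)+\sum_k|\ell_k(z)|$ for all $N$. So the partial sums of $\sum v^k$ are bounded, and hence so is $\{v^k\}$. Under the hypothesis of c, the right side of (4.12) tends to zero for both signs, so $v^k\to0$. ∎

We can now prove the main result.

**Theorem 4.3** *Under Assumptions A, B and C, let $\{x^k\}$ be bounded, so that it converges to a point $\bar x\in\bar C$. Suppose that*

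$$f(x^k)\to f(\bar x)<\infty.\tag{4.13}$$

*Then either $f(\bar x)\le\inf_Cf$, or all of the following statements hold.*

a. *If $[f<f(\bar x)]$ has nonempty interior, then $\sum\|g^k\|/\lambda_k<\infty$. If moreover $\sum1/\lambda_k=\infty$, then $0\in\partial f(\bar x)$.*

b. *If $g^k\in\partial f(x^k)$ for all $k$ and $\liminf\lambda_k<\infty$, then $0\in\partial^\circ f(\bar x)$.*

c. *Under the hypotheses of b, one has $0\in\partial f(\bar x)$ if $\bar x\in C$, and more generally if $H(c,\cdot)$ has a finite limit at $\bar x$ for every $c\in C$.*

**Proof.** Assume that $f(\bar x)>\inf_Cf$. Then the convex set $T=[f<f(\bar x)]$ meets $C$. By (4.13), $T\cap C\subset S$, so Proposition 4.3 applies. A segment from a point of $T\cap C$ to another point of $T$ has an initial piece in $T\cap C$. Since $\mathcal A$ is affine, it follows that $T\subset\mathcal A$.

a. Here $V=\mathbb R^n$, and the series converges by Proposition 4.3a. The set $T\cap C$ has nonempty interior, so it contains an $n$-dimensional simplex. The finitely many vertices belong to $L_k$ for all large $k$. Hence a fixed ball $B(z,r)$ lies in $L_k$ for all large $k$.

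For such $k$ and nonzero $p\in\partial f(x^k)$, Lemma 2.3 applied to the point $z+rp/\|p\|$ gives $\langle p,x^k-z\rangle\ge r\|p\|$. This also holds for $p=0$. The first inequality in (2.6) now yields

$$r\operatorname{dist}(0,\partial f(x^k))\le\|g^k\|\,\|x^k-z\|.$$

If $\sum1/\lambda_k=\infty$, then $\liminf\|g^k\|=0$. By (4.13) and Proposition 2.1b, $0\in\partial f(\bar x)$.

b. Pass to a subsequence along which $\lambda_k$ is bounded. By Proposition 4.3, along this subsequence $g^k$ is bounded and $P_Vg^k\to0$. Using (4.13) and Proposition 2.1b, we obtain a cluster point

$$\bar g\in\partial f(\bar x)\cap V^\perp.$$

If $\bar x$ is a local minimizer of $f$, then $0\in\hat\partial f(\bar x)$ and we are done. Otherwise there are points $y^l\in T$ with $y^l\to\bar x$, and lower semicontinuity forces $f(y^l)\to f(\bar x)$.

Near $(y^l,f(y^l))$, the epigraph $E$ is contained in $T\times\mathbb R\subset\mathcal A\times\mathbb R$. Since $\bar g\in V^\perp$, this gives $(-\bar g,0)\in\hat N_E(y^l,f(y^l))$. Thus the cone $N_E(\bar x,f(\bar x))$ contains both $(-\bar g,0)$ and $(\bar g,-1)$. Its convex hull contains their sum $(0,-1)$, so $0\in\partial^\circ f(\bar x)$.

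c. If $\bar x\in C$, the finite limits exist by Lemma 3.1a. Proposition 4.3c gives $g^k/\lambda_k\to0$, so the vector $\bar g$ found in b is zero. ∎

**Remark 4.2** If

$$\inf_Cf=\inf_{\bar C}f,\tag{4.14}$$

the first alternative of Theorem 4.3 says that $\bar x$ solves (1.1). The theorem also applies to the function $F$ equal to $f$ on $\bar C$ and to $+\infty$ elsewhere, because $F$ and $f$ have the same subgradients on $C$. Under (4.13), (4.14) and the hypotheses of b, we therefore have $0\in\partial^\circ F(\bar x)$ in both alternatives.

Conditions (4.13) and (4.14) are automatic if $f$ is finite and continuous on $X\cap\bar C$ and infinite on the rest of $\bar C$, where $X$ is a closed convex set meeting $C$. The set $X$ may have empty interior.

### 4.3 Continuous Case

**Corollary 4.1** *Under Assumptions A, B and C, suppose that the restriction of $f$ to $\bar C$ is continuous wherever it is finite, and that either $f$ is finite on $\bar C$ or (1.3) holds. If $\sum1/\lambda_k=\infty$ and $\{x^k\}$ is bounded, then $x^k\to\bar x$, where $\bar x$ solves (1.1) or $0\in\partial f(\bar x)$.*

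**Proof.** The limit exists by Theorem 4.2. Under (1.3) we have $\bar x\in L_1$ by Proposition 4.2. So $f(\bar x)<\infty$ in both cases, and (4.13) holds. If $\bar x$ is not a solution, then $[f<f(\bar x)]\cap\bar C$ is nonempty and open relative to $\bar C$. It therefore contains a ball lying in $C$, and Theorem 4.3a applies. ∎

**Remark 4.3** Theorems 4.3 and 4.4 of PMO follow. Their hypotheses give boundedness by Proposition 4.2a, and Corollary 4.1 applies. If $0\in\partial f(\bar x)$, take $\bar g=0$. If $\bar x$ solves (1.1), use Proposition 2.1c.

We say that $H$ *blows up at the boundary* if $H(z,y^k)\to\infty$ whenever $z\in C$ and $y^k\to y\in bd(C)$. This holds for $H=D_h$ if $\|\nabla h\|$ tends to infinity at $bd(C)$. Indeed, for $B(z,r)\subset C$ the gradient inequality gives

$$D_h(z,y)\ge r\|\nabla h(y)\|+h(z)-\max_{B(z,r)}h.$$

**Corollary 4.2** *Under the hypotheses of Corollary 4.1, the limit $\bar x$ solves (1.1) in each of the following cases:*

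a. *$\sum\|\nabla_1d(x^k,x^{k-1})\|=\infty$;*

b. *$H$ blows up at the boundary and $\bar x\in bd(C)$;*

c. *$H$ blows up at the boundary, and every $x\in C$ with $0\in\partial f(x)$ solves (1.1).*

**Proof.** Suppose that $\bar x$ is not a solution. By the preceding proof, Theorem 4.3a gives $\sum\|v^k\|\le\sum(\epsilon_k+\|g^k\|/\lambda_k)<\infty$, which excludes a. There is also a point $z\in S\cap C$, and $\{H(z,x^k)\}$ is bounded by Proposition 4.1b, which excludes b. Case c follows from b and Corollary 4.1. ∎

The condition on interior critical points in c is necessary, since each of them gives a constant sequence with zero errors. In Example 4.1, without the extra equality constraint, $\nabla f$ does not vanish on $C$. Take $d=H$ to be the Kullback–Leibler distance in the variables $x_1,\dots,x_n,1-\langle\pi,x\rangle$. Then (1.4) and $\sum1/\lambda_k=\infty$ imply convergence to an optimal bundle from every starting point.

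### 4.4 Sharpness of the Assumptions

In all the constructions below, $f$ satisfies Assumption A and attains its minimum, and $d=H=D_h$ with $(d,H)\in\mathcal F_+(\bar C)$. The first two answer the question of PMO negatively in its unrestricted form, even for exact steps and Fréchet subgradients.

**Example 4.2** *(Condition (4.13) is needed).* Let $C=\mathbb R$, $h(x)=x^2/2$ and $\lambda_k=1$. Put $f(x)=\max\{x,-1\}$ for $x\le0$ and $f(x)=1+x^2/2$ for $x>0$. The sequence $x^k=2^{-k}$ satisfies (1.2) with $e^k=0$. Its limit is not a minimizer, and $\partial^\circ f(0)=[1,\infty)$.

**Example 4.3** *(Condition (4.14) is needed).* Let $C=\mathbb R\times(0,\infty)$, $h(x)=x_1^2/2+x_2\log x_2$ and $\lambda_k=1$. Put $q(t)=t(1-\log t)/2$. On $[-1,0]\times[0,1]$ define $f(x)=x_1$ if $x_2=0$ and $f(x)=q(x_2)$ if $x_2>0$. Put $f=+\infty$ elsewhere. The nonempty level sets $[f\le\alpha]$ are closed segments or rectangles.

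Since $q'(t)=-\frac12\log t$, the points $x^k=(0,2^{-2^k})$ satisfy (1.2) with $g^k=(0,q'(x_2^k))\in\hat\partial f(x^k)$ and $e^k=0$. They converge to the nonoptimal point $0$, and (4.13) holds.

Let $p\in\hat\partial f(x)$ with $x$ near $0$. If $x_2>0$, then $p_2=q'(x_2)$, which tends to $\infty$ as $x\to0$. If $x_2=0$, then $p_1\ge1$. So every $p\in\partial f(0)$ has $p_1\ge1$. Lemma 2.3 with $z=(-1,0)$ shows that $0\notin\partial^\circ f(0)$.

The parameter conditions in parts a and b of Theorem 4.3 differ, and each is sharp.

**Proposition 4.4** *Let positive numbers $\lambda_k$ be given.*

a. *If $\sum1/\lambda_k<\infty$, the exact Euclidean method for $f(x)=|x|$ can converge to a nonstationary point.*

b. *If $\lambda_k\to\infty$, there are $h$ and $f$ on $C=\mathbb R^2$ and a sequence with $g^k\in\hat\partial f(x^k)$ and $e^k=0$, such that $x^k\to0$ and $f(x^k)\to f(0)<\infty$, but $0$ is not a minimizer and $0\notin\partial^\circ f(0)$.*

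**Proof.** a. Take $x^k=1+\sum_{j>k}1/\lambda_j$.

b. *The distance and the iterates.* Choose $\sigma_k\in(0,1]$, strictly decreasing to zero, with $\lambda_k\sigma_k\to\infty$. Choose $r_k\in(0,1]$ with $r_k\le r_{k-1}/2$ and $\sum\lambda_kr_{k-1}<\infty$. Put $\delta_k=r_k^2/32$.

Let $\theta'$ be odd, continuous and strictly increasing, with $\theta'(\delta_k)=\sigma_k$ and with slope one on $[\delta_0,\infty)$. Then $h(x)=\theta(x_1)+x_2^2/2$ satisfies the conditions of Remark 3.1. Define

$$x^k=((-1)^k\delta_k,r_k),\qquad w^k=\nabla h(x^{k-1})-\nabla h(x^k),\qquad y^k=x^k-\tfrac12\delta_kw^k,$$

and $y^0=x^0$. For $k\geq 1$ we have

$$\sigma_k\le|w_1^k|\le2,\qquad r_k\le w^k_2\le1,\qquad|y_1^k|\le2\delta_k,\qquad\tfrac34r_k\le y_2^k\le r_k.$$

*The level sets.* Let $\Sigma=\{0\}\times[-1,0]$. For $k\ge0$, let $P_k$ be the closed convex hull of

$$\Sigma\cup\{y^j:j\ge k\}\cup\{x^j:j>k\}.$$

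These sets decrease, and each point of $P_k$ is within $2r_k$ of $\Sigma$. Hence $\bigcap_kP_k=\Sigma$. For $k\ge1$, each generating point $p\ne y^k$ of $P_k$ has $|p_1|\le2\delta_k$ and $p_2\le r_k/2$, so

$$\langle w^k,p-y^k\rangle\le8\delta_k-r_k^2/4=0.$$

Thus $y^k$ is the projection of $x^k$ onto $P_k$, and $x^k\in P_{k-1}\setminus P_k$.

*The objective.* Put $M_k=\lambda_k\|w^k\|$ and $c_k=3\sum_{j>k}M_jr_{j-1}$. Since $\lambda_k\sigma_k\le M_k\le3\lambda_k$, we have $M_k\to\infty$ and $c_k\downarrow0$. Define

$$f(x)=\begin{cases}x_2&x\in\Sigma,\\ c_k+M_k\operatorname{dist}(x,P_k)&x\in P_{k-1}\setminus P_k,\ k\ge1,\\ +\infty&x\notin P_0.\end{cases}$$

On $P_{k-1}\setminus P_k$ we have $c_k<f<c_{k-1}$. So, for $c_k\le\alpha<c_{k-1}$,

$$[f\le\alpha]=\{x\in P_{k-1}:\operatorname{dist}(x,P_k)\le(\alpha-c_k)/M_k\}.$$

The other nonempty level sets are $P_0$ and closed subsegments of $\Sigma$. Hence $f$ is lower semicontinuous and quasiconvex. Also $f(x^k)\to0=f(0)>f(0,-1)$.

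Near $x^k$ we have $f\ge c_k+M_k\operatorname{dist}(\cdot,P_k)$, with equality at $x^k$, because $f>c_{k-1}$ outside $P_{k-1}$. This minorant is differentiable at $x^k$, with gradient $\lambda_kw^k$. Therefore $g^k=\lambda_kw^k\in\hat\partial f(x^k)$ and $e^k=0$.

*The limit is not critical.* From a point of $P_{k-1}\setminus P_k$, moving towards its projection onto $P_k$ decreases $f$ at rate $M_k$. All Fréchet subgradients at that point thus have norm at least $M_k$. Since $f>c_k$ there and $M_k\to\infty$, Proposition 2.1b shows that every element of $\partial f(0)$ is a limit of Fréchet subgradients at points of $\Sigma$ near $0$. These have second coordinate at least one. Lemma 2.3 with $z=(0,-1)$ gives $0\notin\partial^\circ f(0)$. ∎

Condition (1.4) cannot be replaced by any nonsummable tolerance, even if (1.3) is kept.

**Proposition 4.5** *Let $\tau_k>0$ and $\sum\tau_k=\infty$. On $C=\mathbb R^2$, with $h=\frac12\|\cdot\|^2$ and $\lambda_k=1$, there are a continuously differentiable quasiconvex $f$ and a bounded divergent sequence satisfying (1.2), (1.3) and $\|e^k\|\le\tau_k$.*

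**Proof.** Decreasing the $\tau_k$ while keeping their sum infinite, we may assume that $\tau_k\to0$. Put

$$\Gamma_k=1+\sum_{j\le k}\tau_j,\qquad\alpha_k=\frac{\tau_k}{4\Gamma_k},\qquad\beta_k=\frac{\tau_k}{2\Gamma_k^2}.$$

By the Abel–Dini theorem, $\sum\alpha_k=\infty$ and $\sum\beta_k<\infty$. Let $x_2^k=\sum_{j>k}\beta_j$ and $x_1^k=x_1^{k-1}\pm\alpha_k$, with signs chosen so that $\{x_1^k\}$ is bounded and divergent.

Take $f(x)=\psi(x_2)$, where $\psi'$ is continuous, nonnegative, zero on $(-\infty,0]$, and satisfies $\psi'(x_2^k)=\beta_k+\tau_k/2$. Then $e^k=(\pm\alpha_k,\tau_k/2)$, so $\|e^k\|\le\tau_k$. Finally,

$$\|x^{k-1}-x^k-e^k\|^2-\|e^k\|^2=3\alpha_k^2+\beta_k^2-\tau_k\beta_k\le\Big(\frac3{16}+\frac14-\frac12\Big)\frac{\tau_k^2}{\Gamma_k^2}<0,$$

which gives (1.3). ∎

Our last result shows that the integral in (3.7) is the exact growth threshold in Proposition 4.2b.

**Proposition 4.6** *Let $\rho:[0,\infty)\to(0,\infty)$ be nondecreasing, with $I:=\int_0^\infty dt/\rho(t)<\infty$. On $C=\mathbb R^2$ there are:*

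- *a pair $(D_h,D_h)\in\mathcal F_+(\mathbb R^2)$ with $\|y-z\|\le K_z\,\rho(D_h(z,y))$ for all $y,z$, where $K_z$ does not depend on $y$;*
- *a convex, continuously differentiable $f$ that attains its minimum;*
- *a sequence satisfying (1.2), (1.3) and (1.4) with $\lambda_k=1$ and $\|x^k\|\to\infty$.*

**Proof.** For $j\ge1$ put $R_j=2j+\rho(j/4)$, so that $R_{j+1}\ge R_j+2$ and $\sum1/R_j\le4I$. Define $s_0=0$ and

$$s_{2j-1}=R_j,\qquad s_{2j}=R_j+1/R_j,\qquad\eta_{2j-1}=\eta_{2j}=1/R_j.$$

Put $b_k=\eta_k^2/(s_k-s_{k-1})$. Then $0<b_k\le\eta_k$, with $b_k=\eta_k$ for even $k$. Let $\theta'$ be the odd continuous function that is affine on each $[s_{k-1},s_k]$ and increases there by $b_k$. Set $h(x)=\theta(x_1)+x_2^2/2$.

Fix $z$ and write

$$t=D_h(z,y)=\int_{z_1}^{y_1}(s-z_1)\theta''(s)\,ds+\tfrac12(y_2-z_2)^2.$$

Suppose that $R_j\le|y_1|<R_{j+1}$. For each $i<j$ with $R_i\ge2|z_1|$, the interval $[s_{2i-1},s_{2i}]$ or its reflection lies between $z_1$ and $y_1$. It contributes at least $(R_i-|z_1|)/R_i\ge1/2$ to the integral. For $j$ large, depending on $z$, we get $t\ge(j+1)/4$, and so $|y_1|\le8t+\rho(t)$.

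Also $|y_2-z_2|\le1+t$, $t\le I\rho(t)$ and $\rho(t)\ge\rho(0)>0$. Together these give $\|y-z\|\le K_z\rho(t)$ for all $y$. In particular (H3) holds, and Remark 3.1 applies.

Let $x^k=(s_k,\,2\sum_{i>k}\eta_i)$, so that $\|x^k\|\to\infty$. Since $\{\eta_k\}$ is nonincreasing and tends to zero, there is a continuous nondecreasing $\psi'$, zero on $(-\infty,0]$, with $\psi'(x_2^k)=4\eta_k$ for $k\ge1$. The function $f(x)=\psi(x_2)$ is convex and attains its minimum.

The errors are $e^k=(b_k,2\eta_k)$, so (1.4) holds. Moreover,

$$\|e^k\|^2\le5\eta_k^2\le6\eta_k^2=2\langle e^k,x^{k-1}-x^k\rangle.$$

Hence $\|x^{k-1}-x^k-e^k\|\le\|x^{k-1}-x^k\|$, which gives (1.3). ∎

## 5 Conclusion and Future Works

- For admissible distances and errors satisfying (1.4), bounded iterates converge for every lower semicontinuous quasiconvex objective. With Fréchet subgradients and bounded parameters, the setting of the question of PMO, Clarke stationarity of the limit can fail only through a failure of (4.13) or (4.14). Both kinds of failure occur.

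- Theorem 4.3b uses Fréchet or limiting subgradients in the iteration. We do not know whether it holds for arbitrary Clarke subgradients. Nor do we know whether its conclusion can be strengthened to $0\in\partial f(\bar x)$ at boundary limits for every admissible pair.

- Propositions 4.4b and 4.6 establish sharpness over the class of distances. For a particular distance, weaker conditions may suffice. It would also be useful to characterize the distances for which, without (1.3), the existence of one cluster point forces convergence.
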